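# NEAREST POINTS OF POLYTOPES IN RATIONAL $\ell_p$ NORMS: DOUBLY LOGARITHMIC ARITHMETIC COST AND EXACT COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a rational number $p>1$. We show that the point of the convex hull of $s$ points in $\mathbb R^n$ nearest to the origin in the $\ell_p$ norm can be found to relative accuracy $\varepsilon$ in a number of exact arithmetic operations polynomial in $n$, $s$ and $\log\log(1/\varepsilon)$. The coordinates of the points are arbitrary reals and do not enter the bound. The method applies to separable convex objectives on polytopes, under a standard condition on third derivatives. It is a reduction to linear programming, and the operation counts use the recent strongly polynomial algorithm for that problem. For rational data and $p\ne2$, deciding whether a given vertex of a simplex has positive weight in the nearest point turns out to be polynomial-time Turing equivalent to PosSLP, the sign problem for integers given by arithmetic circuits. The same holds for the sign of a coordinate of an analytic center.

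**1.** Let $L$ be the convex hull of points $z_1,\dots,z_s\in\mathbb R^n$, and let $p>1$ be a fixed rational number. We write $z^*$ for the unique point of $L$ with

$$\|z^*\|_p=\min_{z\in L}\|z\|_p .$$

This point determines the direction of steepest descent of a maximum function when steps are measured in the dual norm.

For $p=2$, Mitchell, Dem'yanov and Malozemov [1] gave successive approximations to $z^*$ and showed that finitely many linear systems then yield the exact answer. For $p\neq2$ the optimality conditions are nonlinear, and identifying the face that contains $z^*$ from an approximation can require exponentially many digits. A cost polynomial in $\log(1/\varepsilon)$ is then too high.

Our aim is a method whose cost is polynomial in $\log\log(1/\varepsilon)$, with no starting point supplied and no nondegeneracy assumed. We construct it for the wider problem

$$\min_{x\in P}f(x),\qquad f(x)=\sum_{j=1}^N f_j(x_j),\qquad P=\{x\in[0,1]^N\mid Ax=b\}\neq\emptyset . \tag{1}$$

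Here $A$ is any real matrix with $m$ rows, and the $f_j$ satisfy condition (6) below. Theorem 1 treats (1), and Theorem 2 treats $z^*$. Theorems 3 and 4 concern exact answers for rational data.

An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers. Only rational constants are used. Logarithms in bounds are to base 2. Repeated squaring gives $2^e$, for an integer $e$, in $O(\log(|e|+2))$ operations.

We use the following solution of Smale's ninth problem. It is due to OpenAI (2026); see [2] for a version with an explicit bound.

> **(LP)** A deterministic algorithm solves every linear program with real coefficients in a number of operations polynomial in the numbers of variables and constraints.

This result enters only when a count of linear programs is converted into a count of operations. Sections 2–4 and the hardness proofs of §7 do not depend on it.

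**2.** We first prepare a tool for quadratic problems. Let $X=\{x\ge0\mid Ax=b\}$ be a nonempty subset of $[0,1]^k$, and let

$$\psi(x)=\sum_{i=1}^k\left(c_ix_i+\tfrac12d_ix_i^2\right),\qquad |c_i|\le S,\quad 0\le d_i\le S,$$

where $S=2^D\ge\max\{k,4\}$ and $D$ is an integer.

By $k$ linear programs we find the maximum of each variable on $X$. We delete the variables whose maximum is zero and rescale the others to have maximum 1. The bounds on the coefficients remain true.

Let $W$ be the polyhedron of pairs $w=(x,y)$ such that $x\in X$, $y\ge0$, and $y-\nabla\psi(x)$ lies in the row space of $A$. Put

$$\gamma(w)=\langle x,y\rangle,\qquad Q(t)=\sum_i d_it_i^2 .$$

Fix a minimizer $x^*$ of $\psi$ on $X$. The Kuhn–Tucker conditions give $w^*=(x^*,y^*)\in W$ with $\gamma(w^*)=0$. For $x\in X$ we have $\langle y^*,x\rangle=\langle\nabla\psi(x^*),x-x^*\rangle\le2kS$. Since each variable attains the value 1, all coordinates of $w^*$ are at most $S^3$.

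By convexity, every $w\in W$ satisfies

$$\psi(x)-\psi(x^*)\le\langle y,x-x^*\rangle\le\gamma(w). \tag{2}$$

Any $w,w'\in W$ satisfy $\langle x'-x,y'-y\rangle=Q(x'-x)$, that is,

$$\langle x,y'\rangle+\langle x',y\rangle+Q(x'-x)=\gamma(w)+\gamma(w'). \tag{3}$$

LEMMA 1. *Let $w\in W$ have all coordinates at most $S^3$, and let $\gamma(w)>1/S$. With one linear program of size polynomial in $m,k$, and with a number of operations polynomial in $m,k,\log D$, one can find an index $j$ such that*

$$w_j>S^{-5},\qquad w_j^*\le w_j/2 .$$

Proof. Write $\gamma=\gamma(w)$ and choose $i$ with $x_iy_i\ge\gamma/k$. Both $x_i$ and $y_i$ exceed $S^{-5}$.

For each $r$ let $h_r$ be the largest power of two such that $h_r\le1$ and $d_rh_r^2\le\gamma/(4k^2)$. Its exponent is $O(D)$ in absolute value, so binary search finds it. By maximality,

$$h_r=1\quad\text{or}\quad d_r(4kh_r)^2>\gamma . \tag{4}$$

With $\nu$ running over integers, define

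$$\widetilde Q(t)=\sum_r d_r\max_{|\nu|\le4k}\left(2\nu h_rt_r-\nu^2h_r^2\right)=\sum_r d_r\Big(t_r^2-\min_{|\nu|\le4k}(t_r-\nu h_r)^2\Big).$$

Every summand is nonnegative, and $\widetilde Q\le Q$. Consider the system

$$w'\in W,\qquad x_i'\ge x_i/2,\qquad \langle x,y'\rangle+\langle x',y\rangle+\widetilde Q(x'-x)\le\gamma . \tag{5}$$

It becomes linear when a variable is introduced for each maximum. By (3), the point $w^*$ satisfies the first and third conditions. Hence, if (5) has no solution, then $x_i^*<x_i/2$.

Suppose that $w'$ solves (5). Then $|x_r'-x_r|\le4kh_r$ for all $r$. This is clear if $h_r=1$. If $h_r<1$, a violation would make the $r$th summand of $\widetilde Q$ exceed $\gamma$, by (4). Now (3) gives

$$\gamma(w')\le (Q-\widetilde Q)(x'-x)\le\sum_r d_rh_r^2\le\frac{\gamma}{4k}\le\frac{x_iy_i}4 .$$

Applying (3) to $w^*$ and $w'$, we get $x_i'y_i^*\le\gamma(w')$. Thus $y_i^*\le y_i/2$. This proves the lemma.

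LEMMA 2. *A point $x\in X$ with $\psi(x)\le\min_X\psi+1/S$ can be found with $O(k^2\log D)$ linear programs of size polynomial in $m,k$, and with a number of further operations polynomial in $m,k,\log D$.*

Proof. For $j=1,\dots,2k$ let $e_j$ be the least integer $e\ge-5D$ with $w_j^*\le2^e$. We keep an integer upper bound $U_j\ge e_j$, initially $3D$. We also keep an increasing stack of integers not exceeding $U_j$, which initially contains only $-5D$. Its top entry is denoted by $t_j$.

In each round we look for $w\in W$ with $w_j\le2^{t_j}$ for all $j$, and proceed as follows.

(a) If there is no such point, push $\lceil(t_j+U_j)/2\rceil$ onto every stack with $t_j<U_j$.

(b) If the point found has $\gamma(w)\le1/S$, stop. By (2), it solves the problem.

(c) Otherwise take the index $j$ from Lemma 1. Then $t_j>-5D$ and $e_j\le t_j-1$. Set $U_j=t_j-1$ and remove the top of stack $j$.

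In a round of type (a), the point $w^*$ violates one of the bounds, so $t_j<e_j\le U_j$ for some $j$. Charge the round to this $j$. The entry $t_j$ is never removed, because only entries greater than $e_j$ are removed.

Let $c$ be the entry pushed onto stack $j$ in this round. At any later time, either $c$ is still present and the top is at least $c$, or $c$ has been removed and the upper bound is at most $c-1$. In both cases $U_j-t_j$ is at most half of its value in the charged round.

Each index is therefore charged at most $1+\log(8D)$ times, and there are $O(k\log D)$ rounds of type (a). Each of them pushes at most $2k$ entries, and each round of type (c) removes one. This proves the lemma.

**3.** We turn to problem (1). Let $\ell\ge2$ be an integer, and put

$$K=2^\ell,\qquad R=2^{2^\ell}.$$

We assume that $N\le R$, that $f_j\in C^3[0,1]$, and that on $[0,1]$

$$|f_j'(t)|\le R,\qquad 0\le f_j''(t)\le R,\qquad t\,|f_j'''(t)|\le Kf_j''(t). \tag{6}$$

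Linear functions are allowed. The last inequality is the usual condition of compatibility with the logarithmic barrier [3].

We write $g_j=f_j'$. An *evaluation* returns $g_j(t)$ with error at most $R^{-28}$. In the manner of [1], we measure optimality by

$$\delta(x)=\max_{x'\in P}\langle\nabla f(x),x-x'\rangle\ \ge\ f(x)-\min_Pf .$$

For each $j$ the method keeps a finite set of *nodes* in $[0,1]$, initially $0$, $R^{-14}$ and $1$. An open interval between consecutive nodes is a *cell*. Let $G_j$ be the piecewise linear interpolant of $g_j$ at the nodes. It is nondecreasing, bounded by $R$ in absolute value, and Lipschitz with constant $R$. Put

$$M(x)=\sum_j\int_0^{x_j}G_j(t)\,dt+\tfrac12R^{-3}\|x\|_2^2 .$$

One iteration consists of three steps.

*Step 1.* Find $x\in P$ with

$$M(x)\le\min_PM+R^{-26}. \tag{7}$$

*Step 2.* Estimate $\delta(x)$ by $N$ evaluations and one linear program. The error is at most $R^{-27}$. Stop if the estimate is at most $1/(2R)$.

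*Step 3.* For each $j$ such that $x_j$ lies in a cell $(u,v)$ with $u>0$, put $h=(v-u)/u$ and add nodes by the applicable rule.

(i) If $h>1$, write $u=2^i$, $v=2^{i'}$ and add $2^{\lfloor(i+i')/2\rfloor}$.

(ii) If $1/(4K)<h\le1$, add $(u+v)/2$.

(iii) If $h\le1/(4K)$, add those of the points $x_j\pm Kh(v-u)$ which lie in $(u,v)$.

A cell with $h\le1$ has only subcells with $h\le1$. Hence the exponents $i,i'$ in rule (i) are always integers, and $i'-i\ge2$.

Step 1 is carried out by Lemma 2. Evaluate $g_j$ at the nodes and replace the results by their running maxima from the left. The resulting values $\hat g_j$ are nondecreasing and still have error at most $R^{-28}$. Let $\hat M$ be formed like $M$ from these values. Then $|\hat M-M|\le R^{-27}$ on $P$.

For each cell $(u,v)$ of coordinate $j$, introduce variables $t,\bar t\ge0$ with $t+\bar t=1$ and with cost

$$(v-u)\Big(\hat g_j(u)\,t+\tfrac12\big(\hat g_j(v)-\hat g_j(u)\big)t^2\Big).$$

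Impose $Ax=b$ and $x_j=\sum(v-u)t$, where the sum is over the cells of coordinate $j$, and add the cost $\frac12R^{-3}\|x\|_2^2$. The marginal cost per unit length does not decrease from left to right. For fixed $x$ it is therefore cheapest to fill the cells in that order, and the cost is then $\hat M(x)$.

We apply Lemma 2 with $S=R^{27}$, which exceeds the number of variables throughout the iterations counted in Theorem 1. The point obtained has $M(x)\le\min_PM+3R^{-27}$, and this implies (7).

**4.** Let $x^\circ$ be the minimizer of $f(x)+\frac12R^{-3}\|x\|_2^2$ on $P$. The iterate $x$ may be far from $x^\circ$. We shall see, however, that at least one of its coordinates lies in the correct cell, and that this cell is not yet negligibly short. The method does not need to know which coordinate it is.

LEMMA 3. *If the method does not stop at $x$, then for some $j$*

$$\big(G_j(x_j)-g_j(x_j^\circ)\big)(x_j-x_j^\circ)<0,\qquad |x_j-x_j^\circ|>R^{-14}. \tag{8}$$

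Proof. For $x'\in P$ write

$$\langle\nabla f(x),x-x'\rangle=\langle\nabla f(x),x-x^\circ\rangle+\langle\nabla f(x)-\nabla f(x^\circ),x^\circ-x'\rangle+\langle\nabla f(x^\circ),x^\circ-x'\rangle .$$

By the optimality of $x^\circ$, the last term is at most $NR^{-3}\le R^{-2}$. If $\|x-x^\circ\|_2\le R^{-4}$, then by (6) each of the other two terms is also at most $R^{-2}$. Since $R\ge16$, the method would stop. Hence

$$R^{-3}\|x-x^\circ\|_2^2>R^{-11}. \tag{9}$$

The gradient of $M$ is Lipschitz with constant $2R$. Comparing $x$ with $x+\lambda(x^\circ-x)$ in (7), we obtain for $0<\lambda\le1$

$$\langle\nabla M(x),x-x^\circ\rangle\le R^{-26}/\lambda+\lambda RN .$$

For $\lambda=R^{-14}$ the right side is at most $2R^{-12}$. We subtract the inequality $\langle\nabla f(x^\circ)+R^{-3}x^\circ,x-x^\circ\rangle\ge0$ and use (9). This gives

$$\sum_j\big(G_j(x_j)-g_j(x_j^\circ)\big)(x_j-x_j^\circ)\le2R^{-12}-R^{-11}\le-\tfrac12R^{-11}.$$

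Some summand is at most $-\frac12R^{-12}$. Its first factor has absolute value at most $2R$, so $|x_j-x_j^\circ|\ge\frac14R^{-13}>R^{-14}$. This proves the lemma.

LEMMA 4. *If (8) holds, then $x_j$ and $x_j^\circ$ lie in one cell $(u,v)$, with $u>0$ and $v-u>R^{-14}$. If moreover $h=(v-u)/u\le1/K$, then*

$$|x_j-x_j^\circ|<Kh(v-u). \tag{10}$$

Proof. We omit the subscript $j$. If a node $c$ satisfied $x^\circ\le c\le x$, we would have $g(x^\circ)\le g(c)=G(c)\le G(x)$, contrary to (8). The case $x\le c\le x^\circ$ is symmetric. So both points lie in one cell. Its length exceeds $R^{-14}$, and hence it is not the first cell.

Let $\mu$ be the slope of $G$ on this cell, and let $e=G(x^\circ)-g(x^\circ)$. Then $G(x)-g(x^\circ)=\mu(x-x^\circ)+e$, and (8) yields

$$\mu|x-x^\circ|<|e|. \tag{11}$$

On the cell, $|g''|\le(K/u)g'$. By Gronwall's inequality, $g'(t)\le\exp(Kh)\,g'(t')$ for any two of its points. Since $\mu$ is a value of $g'$ and $Kh\le1$, it follows that $|g'-\mu|\le2Kh\mu$.

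The function $G-g$ vanishes at both ends of the cell. Hence $|e|\le Kh\mu(v-u)$. Together with (11), this shows that $\mu>0$ and that (10) holds. This proves the lemma.

THEOREM 1. *Let $N\le R$ and let (6) hold. For arbitrary real $A,b$ with $P\ne\emptyset$, the method stops after at most $N(3\ell+10)+1$ iterations at a point $x\in P$ with*

$$\delta(x)\le2^{-2^\ell}.$$

*The number and sizes of the linear programs, the number of evaluations, and the number of other operations are bounded by a polynomial in $m$, $N$ and $\ell$.*

Proof. Charge each iteration that does not stop to an index $j$ satisfying (8), and fix $j$. By Lemma 4, in every iteration charged to $j$, Step 3 subdivides the cell containing $x_j^\circ$. These cells are nested, and the other iterations can only shorten them. We count the uses of each rule.

Under rule (i), the integer $i'-i$ is replaced by at most $\lceil(i'-i)/2\rceil$. It starts at $14\cdot2^\ell\le2^{\ell+4}$. So this rule is used at most $\ell+4$ times.

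Under rule (ii), $h$ is at least halved. The rule requires $2^{-\ell-2}<h\le1$, so it is used at most $\ell+2$ times.

Under rule (iii), by (10), the next cell containing $x_j^\circ$ has length at most $2Kh(v-u)$. Its relative length $h'$ therefore satisfies

$$2Kh'\le(2Kh)^2 .$$

At the $i$th use of this rule we thus have $2Kh\le2^{-2^{i-1}}$. On the other hand, $h\ge v-u>2^{-14\cdot2^\ell}$. Hence $i\le\ell+4$.

Each index is charged at most $3\ell+10$ times. Consequently each coordinate has $O(N\ell)$ nodes, and Lemma 2 is applied with $k=O(N^2\ell)$ and $\log D=O(\ell)$. The bound on $\delta$ follows from Step 2. This proves the theorem.

**5.** Fix a finite set $\Pi$ of rational numbers greater than 1, with common denominator $q$. In this section and the next, constants and polynomials may depend on $\Pi$. We consider (1) with

$$f_j(t)=c_jt+\sum_{p\in\Pi}c_{jp}t^p-e_j\ln t,\qquad c_{jp}\ge0,\quad e_j\ge0, \tag{12}$$

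and assume that $f$ is finite somewhere on $P$. Let $J$ be the set of $j$ for which $f_j$ is nonlinear. A minimizer $x^*$ exists, and its coordinates in $J$ are unique by strict convexity.

LEMMA 5. *Let a number $B\ge N+2$ be given such that all coefficients in (12) are at most $B$ in absolute value, the nonzero $c_{jp}$ and $e_j$ are at least $1/B$, and $x_j^*\ge1/B$ whenever $e_j>0$. Let $0<\varepsilon\le1/4$. Then a point $x\in P$ with $|x_j-x_j^*|\le\varepsilon$ for all $j\in J$ can be found in a number of operations polynomial in $m$, $N$ and $\log\log(B/\varepsilon)$.*

Proof. For $0<\theta\le1$ put $\bar f_j(t)=f_j(t+\theta)$. Termwise differentiation shows that, with a constant $C$,

$$|\bar f_j'|\le CB\theta^{-2},\qquad 0\le\bar f_j''\le CB\theta^{-2},\qquad t|\bar f_j'''|\le C\bar f_j''$$

on $[0,1]$, and that

$$|\bar f_j'(x_j^*)-f_j'(x_j^*)|\le CB^3\theta^{1/q}.$$

Thus Theorem 1 applies to $\bar f$ when $R\ge CB\theta^{-2}$ and $K\ge C$. Let $x$ be its output. Since $\langle\nabla f(x^*),x-x^*\rangle\ge0$, we have

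$$\sum_j\big(\bar f_j'(x_j)-\bar f_j'(x_j^*)\big)(x_j-x_j^*)\le R^{-1}+CNB^3\theta^{1/q}.$$

All summands are nonnegative. Let $\bar p=\max(\Pi\cup\{2\})$. For $j\in J$ the summand is at least $|x_j-x_j^*|^{\bar p}/(CB)$. For powers $p\ge2$ this follows from $|u^{p-1}-v^{p-1}|\ge|u-v|^{p-1}$. For the other nonlinear terms it follows from a positive lower bound for the second derivative on $(0,2]$.

It therefore suffices to take first $1/\theta$, and then $R$, to be large fixed powers of $B/\varepsilon$. Rounding $R$ up to the form $2^{2^\ell}$ gives $\ell=\log\log(B/\varepsilon)+O(1)$.

An evaluation requires the $q$th root of a number in $[\theta,2]$ to accuracy $R^{-O(1)}$. Binary search on the exponent locates the root within a factor of 2. A constant number of bisections and $O(\ell)$ Newton steps complete the computation. Finally, we solve the linear programs by (LP). This proves the lemma.

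THEOREM 2. *Fix a rational $p>1$. For arbitrary $z_1,\dots,z_s\in\mathbb R^n$ and $0<\varepsilon\le1/4$, a convex combination $v$ of these points with*

$$\|v-z^*\|_p\le\varepsilon\|z^*\|_p$$

*can be found in a number of operations polynomial in $n$, $s$ and $\log\log(1/\varepsilon)$.*

Proof. A linear program gives $\omega=\min_L\|z\|_\infty$. If $\omega=0$, it also gives a representation of $z^*=0$. Otherwise $\omega\le\|z^*\|_p\le n\omega$. Consider the problem

$$\min\sum_{j=1}^n\big((u_j^+)^p+(u_j^-)^p\big),\qquad \sum_i\alpha_iz_i=n\omega(u^+-u^-),\qquad\sum_i\alpha_i=1, \tag{13}$$

with all variables in $[0,1]$. At its minimum, $u^+$ and $u^-$ are the positive and negative parts of $z^*/(n\omega)$.

Apply Lemma 5 with $B=s+2n+2$ and accuracy $\varepsilon/(2n^2)$. The point $v=\sum\alpha_iz_i$ then satisfies $\|v-z^*\|_p\le\varepsilon\omega$. This proves the theorem.

Remark. Here $v=0$ exactly when $0\in L$. So any proof of Theorem 2 must test membership in a convex hull in polynomially many operations.

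The dependence on $\varepsilon$ cannot be removed in general. For $p=4$, the nearest point of the segment joining $(1,1,0)$ and $(0,0,1)$ has first coordinate $1/(1+2^{1/3})$. On this input, $T$ operations produce only rationals with denominators $2^{O(2^T)}$. Liouville's inequality then forces $T\ge\log\log(1/\varepsilon)-O(1)$.

**6.** We now suppose that the data are rational, with a given bound $\tau\ge2$ on the number of bits in every numerator and denominator.

We use the following bound [4]. If a system of $r$ polynomial equations and inequalities in $k$ variables, of degree at most $d\ge2$ and with integer coefficients of at most $\tau$ bits, has a real solution, then it has one of norm at most $2^{(\tau+\log r)d^{O(k)}}$.

THEOREM 3. *Fix $\Pi$ and a degree $d$. Let problem (1), (12) have rational data, with $f$ finite somewhere on $P$. Let $\Phi$ be a rational polynomial of degree at most $d$, whose coefficients are counted among the data. Then the sign ($-$, $0$ or $+$) of*

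$$\Phi^*=\Phi\big(((x_j^*)^{1/q})_{j\in J}\big)$$

*can be determined in a number of operations polynomial in $m$, $N$ and $\log\tau$.*

Proof. We first find a number $B$ for Lemma 5. Averaging at most $N$ vertices of $P$ gives a point $\bar x\in P$ with $\bar x_j\ge2^{-\tau(m+N)^{O(1)}}$ whenever $e_j>0$. The inequality $\langle\nabla f(x^*),\bar x-x^*\rangle\ge0$ implies

$$\sum_{j:\,e_j>0}e_j\frac{\bar x_j}{x_j^*}\le\sum_j\Big(e_j+|c_j|+\sum_ppc_{jp}\Big).$$

Hence we may take $B=2^{\tau(m+N)^{O(1)}}$.

Introduce variables $y_j\ge0$ with $y_j^q=x_j$, and a variable for $1/x_j$ whenever $e_j>0$. The Kuhn–Tucker conditions, which are necessary and sufficient here, become a polynomial system of bounded degree in $O(m+N)$ variables. Add one more variable $\zeta$ and the equation $\zeta\,\Phi((y_j)_{j\in J})=1$.

If $\Phi^*\neq0$, this system is solvable, and every solution has $\zeta=1/\Phi^*$. After clearing denominators, the bound from [4] shows that

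$$\Phi^*=0\quad\text{or}\quad|\Phi^*|\ge\eta,\qquad \eta=2^{-\tau2^{c(m+N)}},$$

where $c$ depends only on $\Pi$ and $d$.

It remains to compute $\Phi^*$ within $\eta/3$. On $[0,2]^J$ the polynomial $\Phi$ has Lipschitz constant $2^\tau (N+1)^{O(1)}$, and $|u^{1/q}-v^{1/q}|\le|u-v|^{1/q}$. So we apply Lemma 5 with $\varepsilon$ equal to a large fixed power of $\eta$, approximate the roots $(x_j+\varepsilon)^{1/q}$ within $\varepsilon$, and evaluate $\Phi$. Here $\log\log(B/\varepsilon)=O(m+N+\log\tau)$. This proves the theorem.

COROLLARY. *Fix a rational $p>1$. For rational data, each of the following takes a number of operations polynomial in $n$, $s$ and $\log\tau$:*

(a) *finding the sign of a rational affine function at $z^*$;*

(b) *comparing $\|z^*\|_p$ with a rational number;*

(c) *when $z^*\ne0$, finding all $z_i$ on the hyperplane tangent at $z^*$ to the sphere $\|z\|_p=\|z^*\|_p$.*

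Proof. Use (13) with $2^\tau$ in place of $n\omega$, and let $y^\pm_j$ be the $q$th roots of the optimal $u_j^\pm$. The coordinates of $2^{-\tau}z^*$, the number $\|2^{-\tau}z^*\|_p^{pq}$, and the coordinates $(u_j^+)^{p-1}-(u_j^-)^{p-1}$ of the normal vector are polynomials of bounded degree in $y^\pm$. Thus Theorem 3 applies in each case.

**7.** A *straight-line program* is a sequence of integers $a_0=1,a_1,\dots,a_r$, each specified as the sum, difference or product of two earlier ones. The problem PosSLP asks whether $a_r>0$.

By [5], a problem with binary input that is decidable in polynomially many operations is decidable in polynomial time by a Turing machine with an oracle for PosSLP. The same paper places PosSLP in the counting hierarchy. Consequently the problems of §6 reduce to PosSLP and lie in that hierarchy. We now prove a converse. Passing from $a_r$ to $2a_r-1$, we may assume that $a_r\ne0$.

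LEMMA 6. *Fix a convex function $\varphi:\mathbb R\to\mathbb R\cup\{+\infty\}$ which is $C^4$ on $[-\frac12,\frac12]$, with $\varphi''>0$ there and $\varphi'''(0)\neq0$. From a straight-line program with $a_r\ne0$ one can construct in polynomial time an injective rational affine map $\lambda:\mathbb R^V\to\mathbb R^n$ and an index $o$ such that, for $F(x)=\sum_i\varphi(\lambda_i(x))$:*

(a) *$\sum_i\lambda_i(x)=0$ for all $x$, and $\|\lambda(0)\|_\infty<\frac12$;*

(b) *$F(x)\le F(0)$ implies $\|x\|_2<\frac16$;*

(c) *$F$ has a unique minimizer $x^\circ$, and $x_o^\circ$ has the sign of $a_r$.*

Proof. By padding the program we may suppose that $r$ exceeds any required constant.

We arrange the computation in layers $0,\dots,3r$ of *gates*. Each of the layers $0,\dots,2r$ has one gate, of value 1. Layer $2r+i$ has gates of values $a_0,\dots,a_i$. Every layer contains the value 1. Hence each gate $w$ outside layer 0 is defined by a sum of at most two terms $\sigma uv$, where $\sigma=\pm1$ and $u,v$ are gates of the preceding layer, possibly equal.

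Let $V=O(r^2)$ be the number of gates outside layer 0. Each of them receives a variable $x_w$, and the gate of layer 0 receives the constant $2^{-V}$. Let $o$ be the gate for $a_r$.

Put $\mu=\varphi'''(0)/\varphi''(0)$ and

$$\Gamma(t,u,v)=\varphi(t+u+v)+\varphi(t-u-v)+\varphi(-t+u-v)+\varphi(-t-u+v).$$

The four arguments have sum 0, sum of squares $4(t^2+u^2+v^2)$, and sum of cubes $24tuv$. Therefore

$$\frac{\Gamma(t,u,v)-\Gamma(0,0,0)}{4\varphi''(0)}=\tfrac12(t^2+u^2+v^2)+\mu\,tuv+E(t,u,v), \tag{14}$$

where $\|\nabla E\|=O(\max\{|t|,|u|,|v|\}^3)$ near the origin.

For each term $\sigma uv$ in the definition of a gate $w$, include in $F$ the summand $\Gamma(-\sigma\operatorname{sgn}(\mu)x_w,\,x_u,\,x_v)$. Add copies of $\Gamma(x_w,0,0)$ until every variable occupies exactly $6V$ argument places. The arguments of $\varphi$ in all these summands form $\lambda$. This map is injective and satisfies (a).

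Below, $C$ denotes a sufficiently large fixed power of $V$. On the cube $\|x\|_\infty\le\frac16$ the Hessian of $F$ is bounded below by a positive constant. By (14), $\|\nabla F(0)\|_2\le C4^{-V}$. By convexity, the set $\{F\le F(0)\}$ therefore lies in a ball of radius $O(C4^{-V})$ about the origin. This proves (b), and also the existence and uniqueness of $x^\circ$.

Let $m_i$ be the largest $|x_w^\circ|$ in layer $i$, with $m_0=2^{-V}$. Freeze the layers up to $i$ at their optimal values. As a function of the remaining variables, $F$ has gradient of norm at most $V^{O(1)}m_i^2$ at zero, again by (14). The same convexity argument gives

$$m_{i'}\le Cm_i^2\le m_i\qquad(i'>i). \tag{15}$$

Consider the equation $\partial F/\partial x_w=0$ for a gate $w$ in layer $i+1$, divided by $4\varphi''(0)$. The quadratic terms of (14) contribute $6Vx_w^\circ$. The cubic terms from the definition of $w$ contribute $-|\mu|\sum\sigma x_u^\circ x_v^\circ$. The remaining cubic terms contribute $O(Vm_{i+1}m_{i+2})$, and the remainders contribute $O(Vm_i^3)$.

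Put $\xi_w=|\mu|x_w^\circ/(6V)$ for all gates, including that of layer 0. Using (15) and enlarging $C$, we obtain

$$\Big|\xi_w-\sum\sigma\xi_u\xi_v\Big|\le C\max_{u\text{ in layer }i}|\xi_u|^3 . \tag{16}$$

In layer 0 we have $0<\xi\le\min\{\frac14,\frac1{2C}\}$. By (16), in each of the next $2r$ layers the value of $\xi$ lies between one half and twice the square of the preceding value. Its value $\epsilon$ in layer $2r$ thus satisfies

$$0<\epsilon\le2^{-4^r}.$$

Let $\Delta_i$ be the largest absolute difference, over the gates $w$ of layer $2r+i$, between $\xi_w/\epsilon^{2^i}$ and the integer value of $w$. Then $\Delta_0=0$. Put $H=2^{2^r}+1$, so that all $|a_i|\le H-1$. As long as $\Delta_i\le1$, inequality (16) gives

$$\Delta_{i+1}\le4H\Delta_i+CH^3\epsilon .$$

For large $r$, induction yields $\Delta_i\le(5H)^iCH^3\epsilon<\frac12$ for all $i\le r$. Since $a_r$ is a nonzero integer, $\xi_o$ has its sign. This proves the lemma.

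Recall that the *analytic center* of a bounded, strictly feasible system of linear inequalities is the point that maximizes the product of the slacks.

THEOREM 4. *Each of the following problems is equivalent to PosSLP under polynomial-time Turing reductions.*

(a) *For a fixed rational $p>1$, $p\ne2$: given affinely independent rational points $z_1,\dots,z_s$, decide whether $z_1$ has a positive coefficient in the representation of $z^*$.*

(b) *Given a bounded, strictly feasible system of rational linear inequalities, decide whether a given coordinate of its analytic center is positive.*

Proof. A barycentric coordinate is a rational affine function. So (a) reduces to PosSLP by the Corollary and [5].

In (b), take as variables the slacks, each divided by its maximum. This gives a problem of the form (1), (12), and the original coordinates are rational affine functions of the new variables. Theorem 3 and [5] apply.

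For the hardness of (a), apply Lemma 6 to $\varphi(t)=|1+t|^p$. Here $\varphi'''(0)=p(p-1)(p-2)\ne0$. Put $z(x)=(1,\dots,1)+\lambda(x)$, so that $F(x)=\|z(x)\|_p^p$. Let $L$ be the image under this map of the simplex

$$T=\Big\{x\ \Big|\ x_o\ge0,\quad x_w\ge-1\ \ (w\neq o),\quad\sum_wx_w\le V\Big\}.$$

Let $z_1$ be the image of the only vertex of $T$ with $x_o>0$. Then $z_1$ has a positive coefficient exactly when the minimizer $x'$ of $F$ on $T$ has $x_o'>0$.

If $a_r>0$, then $x^\circ\in T$ and $x_o'=x_o^\circ>0$. Conversely, let $x_o'>0$. Since $0\in T$, Lemma 6(b) shows that $x'$ is interior to $T$. Hence $x'=x^\circ$, and $a_r>0$.

For the hardness of (b), take $\varphi(t)=-\ln(1+t)$. The system $1+\lambda_i(x)\ge0$ is strictly feasible and bounded, by Lemma 6(a) and the injectivity of $\lambda$. Its analytic center is $x^\circ$. This proves the theorem.

For $p=2$, problem (a) is solvable in polynomial time [6]. Thus, unless PosSLP is in P, the Euclidean norm of [1] is the only $\ell_p$ norm with rational $p>1$ for which the optimal face can be identified in polynomial time on a Turing machine.

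**8.** We close with the relation to earlier work and the limits of the results.

Separable convex programs were reduced to linear programs by Hochbaum and Shanthikumar [7]. Other polynomial methods are given in [3] and [8], and for $\ell_p$ regression in [9]. These bounds grow at least linearly in $\log(1/\varepsilon)$. Hochbaum [10] observed that an arithmetic lower bound of order $\log\log(1/\varepsilon)$ holds. Theorem 1 and (LP) reach that order up to a polynomial for the class (6), with an arbitrary real constraint matrix.

Doubly logarithmic bounds were known for roots of polynomials [11], for certain equations in one variable, including that of the trust region problem [12], and for probabilistic polynomial systems [13]. The passage from such a bound to an exact algorithm with a PosSLP oracle follows [5] and [13]. For exact algorithms with separable quadratic objectives, see [14] and [15]. For the behavior of Wolfe's finite nearest point method, see [16] and [17].

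The alternation of raising all thresholds and lowering one in Lemma 2 is modeled on Littlestone's Winnow [18]. Charging a round to one unknown index, as in Theorem 1, resembles the analysis of Clarkson [19]. Tarasov and Vyalyi [20] proved PosSLP-hardness for semidefinite programming. Simulating arithmetic by Taylor terms at a doubly exponentially small scale is an idea found there and in [21]. Lemma 6 realizes it by the unconstrained minimum of a single convex function.

Our upper bounds count arithmetic operations, not bit operations, and the degrees of the polynomials are large. The constraints must be linear and the objective separable. We have not proved PosSLP-hardness for the comparison of $\|z^*\|_p$ with a rational number.
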